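# Regret Lower Bound and Optimal Algorithm against Harsh Opponents in Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite stochastic partial monitoring has two separate theories. Against a fixed opponent $p$ the optimal regret is $C^*(p)\log T$, and against the worst opponent it is a power of $T$. We determine the optimal regret, with its constant, in the range between them, where the gaps $\Delta_j$ vanish with $T$ at arbitrary and possibly unequal rates.

The answer is the value of the program of Komiyama, Honda and Nakagawa (2015) with each threshold $\log T$ replaced by $\log(T\Delta_j/m)$, where $m$ is an explicit measure of harshness. For gaps of order $T^{-\beta}$, it is $1-2\beta$ or $1-3\beta$ times $C^*(p)\log T$. Our lower bound needs a separation condition, which always holds in bandits and dynamic pricing and cannot be dropped in general.

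For opponents whose outcome probabilities stay away from zero, a single algorithm attains this bound, the fixed-opponent constant, and the minimax rate up to a power of $\log\log T$. We also disprove the conjecture that PM-DMED is optimal: its regret can be $T^{1-o(1)}$.

## 1 Introduction

In partial monitoring, a learner repeatedly selects an action while an outcome is drawn from an unknown distribution, called the opponent's strategy. The action and the outcome determine a loss, which stays hidden, and a signal, which is shown. Multi-armed bandits, dynamic pricing and label efficient prediction are special cases.

The distribution-dependent theory fixes the opponent and lets $T$ grow, so that every gap eventually looks large. The minimax theory considers only the critical gaps, of order $T^{-1/2}$ or $T^{-1/3}$. Neither gives the optimal regret at a gap such as $T^{-1/10}$. Komiyama, Honda and Nakagawa [1] call opponents with a large constant $C^*(p)$ *harsh*, and these are the opponents against which their algorithm lost its experimental lead. This paper finds the optimal regret against them.

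### 1.1 Related work

Bartók et al. [2] classified finite games by their minimax regret, and CBP [3] has logarithmic regret in easy games. Following Lai and Robbins [4] and Graves and Lai [5], Komiyama et al. [1] identified the constant $C^*(p)$ and attained it with PM-DMED-Hinge under two regularity conditions. They conjectured that the simpler PM-DMED is also optimal. Their guarantee is far from uniform in $p$, since PM-DMED-Hinge lists every action while the estimated gap is below a multiple of $1/\log\log t$.

The Graves–Lai constant has since been attained in other structured problems [6, 7, 8, 9]. Kirschner et al. [10] combine it with a worst-case bound in linear bandits, and Wagenmaker and Foster [11] give non-asymptotic bounds for general model classes. All these results aim at the leading term $C^*(p)\log T$. We show that this term is not the optimum once the gaps are polynomially small.

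**Gaps that vanish with the horizon:** for independent arms, Lai [12] showed that the right confidence level is $\log(T\Delta^2)$; see [13, 14, 15] for refinements. To our knowledge, no analogue with the exact constant was known for partial monitoring. Here a gap may have to be measured through other actions, whose own gaps are unknown and lie on different scales.

**Contribution:** we prove a lower bound for vanishing gaps (Theorem 1), and we give one algorithm that matches it and also covers the two classical regimes (Theorem 3). We also refute the conjecture of [1] (Theorem 2).

Several ingredients are borrowed. The sequence of pilot, plan and test follows [6, 9], and elimination with a new design in each phase follows [16]. Our thresholds extend Lai's, and our notion of consistency is modelled on the uniform notion in [14].

## 2 Problem Setup

There are $N$ actions, $M$ outcomes and $A$ symbols. Action $i$ has a loss row $L_i\in[0,1]^M$, and not all rows are equal. It also has a signal matrix $S_i$, so that $S_ip$ is the law of its signal under the strategy $p$. Outcomes are i.i.d., and the learner knows $T$. The gaps and the expected regret are
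$$\Delta_i(p)=\max_j(L_i-L_j)^\top p,\qquad R_T(p)=\sum_i\Delta_i(p)\,\mathbb E_p[N_i],$$
where $N_i$ counts the selections of $i$. We write $\ell=\log T$, $|\cdot|$ for the $\ell_1$ norm, and $D$ for the KL divergence. Let $\mathcal P_\eta$ be the set of strategies whose entries are all at least $\eta>0$.

A set $B$ of actions *observes* the pair $(i,j)$ if $L_i-L_j\in\sum_{k\in B}\operatorname{Im}S_k^\top$. As in [1], we assume that $[N]$ observes every pair. Let
$$\gamma_{ij}(p)=\min\bigl\{\gamma\ge0:\ \{k:\Delta_k(p)\le\gamma\}\text{ observes }(i,j)\bigr\}.$$
The *harshness* of $p$ at horizon $T$ is
$$m_T(p)=\max_{i,j:\,L_i\ne L_j}\ \ \sup_{\max(\Delta_i,\Delta_j)\le\epsilon\le1,\ \epsilon>0}\ \min\Bigl\{T\epsilon,\ \frac{\epsilon+\gamma_{ij}(p)}{\epsilon^2}\Bigr\}.$$
The two terms are the cost of ignoring a difference $\epsilon$ and the cost of measuring it. We always have $1\le m_T(p)\le2T^{2/3}$. For a fixed $p$ with a unique optimal action, $m_T(p)$ is bounded in $T$.

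We study sequences $p_T\to p_0$, where $p_0$ has full support. A sequence is *harsh* if two actions with different loss rows are optimal at $p_0$, in which case $m_T(p_T)\to\infty$. Otherwise it is *benign*. No rate of convergence is assumed. We usually drop the arguments $p=p_T$ and $T$.

## 3 Regret Lower Bound

An algorithm is *uniformly consistent* if, for every $\eta>0$,
$$\sup_{q\in\mathcal P_\eta}R_T(q)/m_T(q)\le T^{o(1)}.$$
Our algorithm keeps this ratio at $O(\log T)$. An algorithm outside the class is therefore polynomially worse than ours against some opponents.

Label one optimal action at $p$ as $1$, and put $D_i(q)=D(S_ip\Vert S_iq)$. For $j$ with $\Delta_j>0$, define
$$\mathcal A_j=\operatorname{cl}\{q:(L_j-L_1)^\top q<0\}\ \cap\ \{q:S_iq=S_ip\text{ whenever }\Delta_i=0\},\qquad \lambda_j=\log\frac{T\Delta_j}{m}.$$
With sums running over the suboptimal actions, let
$$G_T(p)=\inf_{n\ge0}\Bigl\{\sum_in_i\Delta_i:\ \sum_in_iD_i(q)\ge\lambda_j\ \text{ for all }j\text{ and all }q\in\mathcal A_j\Bigr\}.\tag{1}$$
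Let $C^*(p)$ be the value of (1) with every $\lambda_j$ replaced by $1$. When the optimal action is unique, this is the constant of [1].

A harsh sequence is *separated* if, for all $i,j$ that are optimal at $p_0$ and have $L_i\ne L_j$,
$$|\Delta_i-\Delta_j|+\gamma_{ij}\ \ge\ T^{-o(1)}\Delta_i.\tag{2}$$
This fails only if two suboptimal actions are polynomially closer to each other than to the best action, and polynomially better actions can compare them.

**Theorem 1.** *Along every separated harsh sequence, every uniformly consistent algorithm satisfies*
$$R_T(p_T)\ge G_T(p_T)-o\bigl(m_T(p_T)\log T\bigr).$$

The proof is in Appendix B. Its main step is to move a confusing strategy slightly, so that it is not much harsher than $p$.

Condition (2) is automatic if every set that observes a pair with different rows contains one of its two members, because then $\gamma_{ij}\ge\min(\Delta_i,\Delta_j)$. This covers the bandit, dynamic pricing and three-state games of [1]. It is also automatic when only two loss rows are optimal at $p_0$. Appendix A shows that the theorem can fail without it.

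## 4 PM-SLE Algorithm

PM-SLE (scale-wise likelihood elimination) moves from large gaps to small ones. It keeps a set $Z$ of candidates and a *price* $c_i$ for each action, which estimates its gap. An eliminated action keeps its last price and can still be selected for information. Put $\Lambda=\log\log T$. If $\Lambda<2$, the algorithm may play arbitrarily.

**Algorithm 1 (PM-SLE).** Draw $U$ uniformly from $[0,1]$ and set $Z=[N]$. For $k=1,2,\dots$, run the following phase with $\epsilon=\epsilon_k=\Lambda^{-k-U}$, stopping after $T$ rounds.

1. **Budget.** If all candidates have the same loss row, play one of them until the end. Otherwise, give every candidate the price $\epsilon\Lambda^{-3}$. Let $\hat\gamma$ be the least $\gamma\ge\epsilon$ such that $\{i:c_i\le\gamma\}$ observes every pair of candidates, and put $\hat m=\hat\gamma/\epsilon^2$. If $\hat m\ge T\epsilon$, play any candidate until the end. Otherwise, put $\lambda=\log(T\epsilon/\hat m)$.

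2. **Pilot.** Select each action $i$ exactly $\nu_i=\lceil\Lambda^{10}\hat m/c_i\rceil$ times, obtaining the empirical signal distribution $f_i$. Let $\hat p$ be a strategy minimizing $\max_i\sqrt{\nu_i}\,|S_i\hat p-f_i|$.

3. **Prices.** Let $\hat\imath$ minimize $L_i^\top\hat p$ over $Z$. For $j\in Z$, put $\hat\Delta_j=(L_j-L_{\hat\imath})^\top\hat p$, and let $c_j$ be $\hat\Delta_j$ clipped to $[\epsilon\Lambda^{-3},\epsilon\Lambda^3]$. Put $J=\{j\in Z:\hat\Delta_j>\epsilon\}$, and end the phase if $J=\emptyset$. For $j\in J$, let $Q_j=\emptyset$ if $L_j\ge L_{\hat\imath}$ entrywise. Otherwise, let $Q_j$ be the set of full-support $q$ with $(L_j-L_{\hat\imath})^\top q\le\epsilon/\Lambda$.

4. **Plan.** Choose $n\ge0$ to minimize $\sum_ic_in_i$ subject to $\sum_in_iD(S_i\hat p\Vert S_iq)\ge\lambda$ for all $q\in\bigcup_{j\in J}Q_j$.

5. **Test.** Select each action $i$ another $\bar n_i=\lceil(1+3/\Lambda)n_i\rceil+\nu_i$ times, obtaining the empirical distribution $g_i$. Remove $j\in J$ from $Z$ if $\hat\Delta_j>2\ell\epsilon$, or if
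$$\sum_i\bar n_i\sum_a(g_i)_a\log\frac{(S_i\hat p)_a}{(S_iq)_a}\ge\lambda\quad\text{for all }q\in Q_j.\tag{3}$$

The random offset $U$ makes it unlikely that comparable gaps fall into different phases and are paid for twice.

**Failure of PM-DMED:** harsh strategies matter even when the true opponent is benign, because the estimate sometimes lands on one. Consider outcomes $(y,s)\in\{-1,0,1\}\times[6]$ and three actions with losses $(1+y)/4$, $(1-y)/4$ and $1$. Actions 1 and 2 show $s$, and action 3 shows $y$.

**Theorem 2.** *In this game, every full-support $p$ with $\mathbb E_py\ne0$ satisfies both regularity conditions of [1]. For every such $p$, every parameter $c>0$ and every way of breaking ties, PM-DMED has*
$$R_T(p)\ge T\exp\bigl(-O(\sqrt{\log T})\bigr).$$

The proof is in Appendix C. When its estimate is tied, PM-DMED treats the sampling noise between actions 1 and 2 as evidence, and keeps selecting both.

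## 5 Theoretical Analysis

**Theorem 3.** *PM-SLE has the following guarantees, where $K$ depends only on the game and on $\eta$.*

*(a) $R_T(p)\le K\,m_T(p)\log T$ for all $p\in\mathcal P_\eta$ and $T\ge3$.*

*(b) Along every harsh sequence, $R_T(p_T)\le G_T(p_T)+o\bigl(m_T(p_T)\log T\bigr)$.*

*(c) Along every benign sequence, $R_T(p_T)\le C^*(p_0)\log T+o(\log T)$.*

*(d) For large $T$, $\sup_{p\in\mathcal P_\eta}R_T(p)\le K\Lambda^{21}T^{2/3}$. The bound improves to $K\Lambda^{21}\sqrt T$ if, at every full-support strategy, the optimal actions observe every pair among them.*

The proof is in Appendix D. Parts (a) and (b), together with Theorem 1, identify $G_T$ as the optimal regret along separated harsh sequences. The remainder $o(m\log T)$ plays the role that $o(\log T)$ plays for a fixed opponent. Part (c) needs neither a hinge nor a regularity condition. The condition in (d) is local observability at interior points, and the two rates are those of [2].

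When the gaps lie on several scales, the thresholds in (1) differ. On a single scale, the answer takes a simple form.

**Corollary 4.** *Let $p_T=p_0+T^{-\beta}h$ be harsh, and let $O$ be the set of actions optimal at $p_0$. Assume that $(L_i-L_j)^\top h\ne0$ for all $i,j\in O$ with $L_i\ne L_j$. Put $\kappa=2$ if $O$ observes every pair in $O$, and $\kappa=3$ otherwise. For $0<\beta<1/\kappa$, the optimal regret among uniformly consistent algorithms is*
$$(1-\kappa\beta)\,C^*(p_T)\log T+o\bigl(T^{(\kappa-1)\beta}\log T\bigr),$$
*and PM-SLE attains it. Moreover, $C^*(p_T)=\Theta(T^{(\kappa-1)\beta})$ unless the actions optimal at $p_T$ already observe every pair in $O$.*

The factor $1-\kappa\beta$ tends to one at the fixed-opponent end and vanishes at the minimax scale.

**Scope:** the horizon must be known, and the limit $p_0$ must have full support. We do not determine the optimal regret along non-separated sequences. Where $G_T=o(m\log T)$, as in the critical window, we obtain only an upper bound. The remainders vanish slowly, and we make no claim about practical performance.

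---

In the appendices, $T$ is large and $p\in\mathcal P_\eta$. The constant $K$ may change from line to line and depends only on the game and on $\eta$. In statements about one explicit sequence, it may also depend on that sequence. The constant $K_\delta$ may further depend on a small fixed $\delta>0$.

## A Case in which Separation Does Not Hold

Take outcomes $(a,b)\in\{\pm1\}^2$ and three actions with losses $\frac12$, $\frac12+\frac{a+b}4$ and $\frac12+\frac{a-b}4$. Action 1 shows $b$, and the other two show $(a,b)$. Write $\theta=\mathbb Ea$ and $w=\mathbb Eb$.

Under $p_T$, let $a$ and $b$ be independent, with $\theta=\epsilon=T^{-\beta}$ and $w=0$, where $0<\beta<1/2$. Then $\Delta_2=\Delta_3=\epsilon/4$ and $\gamma_{23}=0$, so (2) fails. Also $m=\Theta(1/\epsilon)$ and $G_T\sim(1-2\beta)\ell/(2\epsilon)$.

Consider the following algorithm. Select action 2 for
$$n=\Bigl\lceil\frac{2\log(\epsilon\sqrt T)}{(1-2\delta)^2\epsilon^2}\Bigr\rceil$$
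rounds. If the mean of $a$ is at least $(1-\delta)\epsilon$, select action 1 from then on. Switch to a fresh run of PM-SLE if this check fails. Also switch if the running mean of $s$ observations of $a$ or $b$ ever differs from its expectation under $p_T$ by more than $\ell/\sqrt s$.

Under $p_T$ the switch has probability $o(1)$, so the regret is $(\frac12+O(\delta)+o(1))G_T$.

To check uniform consistency, take a strategy $q$ with means $(\theta,w)$, and put $d=|\theta-\epsilon|+|w|$. All gaps are at most $\epsilon+d$, so $m_T(q)\ge1/(\epsilon+d)$. Outside an event of probability $1/T$, all running means stay within $\ell/(2\sqrt s)$ of their true values.

The first stage then lasts at most $\min(n,K\ell^2/d^2)$ rounds and costs at most $K\ell^2m_T(q)$. The second stage is reached only if $d\le K\ell\epsilon$. It lasts at most $\min(T,K\ell^2/w^2)$ rounds and incurs regret only if $\theta<|w|$. There are two cases.

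- If $|w|\ge\delta\epsilon$, it costs at most $K_\delta\ell^3/\epsilon\le K_\delta\ell^4m_T(q)$.
- If $\theta<|w|<\delta\epsilon$, Hoeffding's inequality shows that it is reached with probability at most $1/(\epsilon\sqrt T)$. Its expected cost is then at most $K\ell^3\min(\sqrt T,1/|w|)$. This is at most $K\ell^3m_T(q)$, because actions 2 and 3 both have gap at most $|w|$.

By Theorem 3(a), the run after a switch costs at most $K\ell\,m_T(q)$. The algorithm is thus uniformly consistent and violates the conclusion of Theorem 1.

## B Proof: Regret Lower Bound

### B.1 Preliminaries

Put $\sigma_i=(\Delta_i/m)^{1/2}$, so that $\sigma_i^{-2}$ selections of a suboptimal action $i$ cost exactly $m$. We use Pinsker's inequality $D(u\Vert v)\ge|u-v|^2/2$ throughout. We ignore symbols that an action cannot produce.

**Lemma 5.** *Let $B$ be a nonempty set of actions.*

*(i) If $B$ observes $(i,j)$, then $|(L_i-L_j)^\top x|\le K\max_{k\in B}|S_kx|$ for all $x$.*

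*(ii) For every $x$ there is an $x'$ with $S_kx'=S_kx$ for $k\in B$ and $|x'|\le K\max_{k\in B}|S_kx|$.*

*(iii) If $B$ does not observe $(i,j)$, there is a $y$ with $S_ky=0$ for $k\in B$, $(L_i-L_j)^\top y=1$ and $|y|\le K$.*

*Proof.* For (i), expand $L_i-L_j$ in the rows of the $S_k$. For (ii), use the pseudo-inverse of the stacked matrix. For (iii), project $L_i-L_j$ onto its kernel. There are only finitely many sets $B$. ∎

The columns of $S_k$ sum to one. Hence $x'$ has the same coordinate sum as $x$, and $y$ has sum zero.

**Lemma 6.** *(i) Let $e=\max(\Delta_i,\Delta_j,m/T)$. Then $\gamma_{ij}\le me^2$, so $\{k:\sigma_k\le e\}$ observes $(i,j)$. If $L_i\ne L_j$, then also $m\ge1/e$.*

*(ii) If $\lambda_j>0$ and $q\in\mathcal A_j$, then $\sum_{i:\Delta_i>0}D_i(q)/\sigma_i^2\ge1/K$. In particular, $G_T\le Km\ell$.*

*Proof.* Part (i) is trivial if $L_i=L_j$ or $e\ge1$. Otherwise every $\epsilon\in(e,1]$ has $T\epsilon>m$, so the definition of $m$ gives $\epsilon+\gamma_{ij}\le m\epsilon^2$. Let $\epsilon\downarrow e$.

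For (ii), part (i) and Lemma 5(i) give an action $i$ with $\sigma_i\le\Delta_j$ and $|S_i(q-p)|\ge\Delta_j/K$. This action is suboptimal, because $q\in\mathcal A_j$, and Pinsker's inequality gives the claim. Since $\lambda_j\le\ell$, the allocation $n_i=K\ell/\sigma_i^2$ is feasible in (1). ∎

**Lemma 7.** *Let $u,v,v',w$ be distributions, where all entries of $u$ are at least $\eta/2$.*

*(i) If $|v-u|,|v'-u|\le\rho\le\eta/4$, then $|D(u\Vert v)-D(u\Vert v')|\le K\rho|v-v'|$.*

*(ii) If $0<\xi<1$, $|w-u|\le\xi\eta/4$ and $v$ has full support, then*
$$D(w\Vert v)\ \ge\ \sum_aw_a\log\frac{u_a}{v_a}\ \ge\ (1-\xi)D(u\Vert v)-\frac K\xi|w-u|^2.$$

*Proof.* The derivative of $D(u\Vert\cdot)$ at $v$ in a zero-sum direction $e$ is $\sum_ae_a(v_a-u_a)/v_a$. This gives (i).

For (ii), the first inequality is $D(w\Vert u)\ge0$. Put $\psi_a=\log(u_a/v_a)+v_a/u_a-1\ge0$, so that $\sum_au_a\psi_a=D(u\Vert v)$. The middle expression equals
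$$\sum_aw_a\psi_a+\sum_a\frac{(w_a-u_a)(u_a-v_a)}{u_a}\ \ge\ \Bigl(1-\frac\xi2\Bigr)D(u\Vert v)-K|w-u|\sqrt{D(u\Vert v)}.$$
The inequality of arithmetic and geometric means finishes the proof. ∎

### B.2 Proof of Theorem 1

Let $n_i=\mathbb E_p[N_i]$. We need only consider horizons with $R_T(p)\le G_T(p)$. For these, $n_i\le K\ell/\sigma_i^2$ for every suboptimal $i$.

Fix a small $\delta$. We show that $n_i+\delta\ell/\sigma_i^2$ is feasible in (1) for all large $T$. This gives $G_T\le R_T+N\delta m\ell$, and hence the theorem.

Suppose instead that some $q=p+x\in\mathcal A_j$ violates its constraint. Then $|S_ix|\le K\sigma_i/\sqrt\delta$ for every $i$, and Lemma 6(ii) gives
$$0\le\sum_in_iD_i(q)\le\lambda_j-\delta\ell/K.\tag{4}$$
In particular, $T\Delta_j/m\ge T^{\delta/K}$. By Lemma 5(ii) with $B=[N]$, we may assume that $|x|\le K/\sqrt{\delta m}\to0$. This replacement changes no signal law and no loss difference.

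**First step (moving away from ties):** for each pair $e=\{i,i'\}$, put $g_e=(\gamma_{ii'}/m)^{1/2}$. If $g_e>0$, apply Lemma 5(iii) to $\{k:\sigma_k<g_e\}$ and rescale. This gives $y_e$ with
$$(L_i-L_{i'})^\top y_e=g_e,\qquad|y_e|\le Kg_e,\qquad|S_ky_e|\le K\sigma_k\ \text{ for all }k.$$
For $t_e\in[0,\delta^6]$, define
$$\tilde q=p+(1+\delta^3)x+\sum_et_ey_e.$$
Then $\tilde q\to p_0$ and $|S_k(\tilde q-q)|\le K\delta^{5/2}\sigma_k$. Lemma 7(i) gives $D_k(\tilde q)\le D_k(q)+K\delta^2\sigma_k^2$. For small $\delta$, (4) therefore yields
$$\sum_in_iD_i(\tilde q)\le\lambda_j-\delta\ell/K.\tag{5}$$
Lemmas 5(i) and 6(i) give $|(L_j-L_1)^\top y_e|\le K\Delta_j$, and so
$$(L_1-L_j)^\top\tilde q\ge\delta^3\Delta_j/2.\tag{6}$$
The same lemmas give, for every pair $e=\{i,i'\}$,
$$|(L_i-L_{i'})^\top(\tilde q-p)|\le K_\delta g_e\le K_\delta\max(\Delta_i,\Delta_{i'},m/T).\tag{7}$$

Now draw the $t_e$ independently and uniformly. For each pair, the event $|(L_i-L_{i'})^\top\tilde q|<\delta^6g_e/(2N^2)$ has probability at most $N^{-2}$. Some choice therefore avoids all these events. For that choice, (7) implies
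$$|(L_i-L_{i'})^\top\tilde q|\ge\bigl(|\Delta_i-\Delta_{i'}|+g_e\bigr)/K_\delta\quad\text{for all pairs}.\tag{8}$$

**Second step (harshness of $\tilde q$):** let $b$ be optimal at $\tilde q$. For large $T$, it is also optimal at $p_0$. By (6) and (7), $\Delta_j\le K_\delta\max(\Delta_b,m/T)$. Since $T\Delta_j/m\to\infty$, this forces $\Delta_b>m/T$, and Lemma 6(i) gives $m\ge1/\Delta_b$.

By (7), $\Delta_k(\tilde q)\le K_\delta(\Delta_k+\Delta_b)$ for every $k$. Hence
$$\gamma_{bi}(\tilde q)\le K_\delta(\gamma_{bi}+\Delta_b).$$

Take any $i$ with $L_i\ne L_b$, and put $d_i=\Delta_i(\tilde q)$. We have $|\Delta_i-\Delta_b|+\gamma_{bi}\ge s\Delta_b$ for some $s=T^{-o(1)}\le1$. This is (2) if $i$ is optimal at $p_0$, and it is immediate otherwise. Thus (8) gives
$$d_i^2\ge\frac{\gamma_{bi}}{K_\delta m},\qquad d_i^2\ge\frac1{K_\delta}\min\Bigl(s^2\Delta_b^2,\frac{s\Delta_b}m\Bigr)\ge\frac{s^2\Delta_b}{K_\delta m}\ge\frac{s^2}{K_\delta m^2}.$$
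Since $\gamma_{ii'}(\tilde q)\le\max(\gamma_{bi}(\tilde q),\gamma_{bi'}(\tilde q))$, we conclude that
$$m_T(\tilde q)\le\max_{i:L_i\ne L_b}\frac{d_i+\gamma_{bi}(\tilde q)}{d_i^2}\le\frac{K_\delta m}{s^2}.$$
Uniform consistency now gives $R_T(\tilde q)\le mT^{o(1)}$.

**Last step (change of measure):** let $E=\{\sum_iN_i\Delta_i\le\rho T\Delta_j\}$, for a small constant $\rho$ depending on $\delta$. On $E$, (6) and (7) show that the regret under $\tilde q$ is at least
$$\sum_iN_i(L_i-L_j)^\top\tilde q\ \ge\ \frac{\delta^3}2T\Delta_j-K_\delta\Bigl(\sum_iN_i\Delta_i+m\Bigr)\ \ge\ \frac{\delta^3}4T\Delta_j.$$
Markov's inequality gives $\Pr_p(E^c)+\Pr_{\tilde q}(E)\le T^{o(1)}e^{-\lambda_j}$.

On the other hand, the Bretagnolle–Huber inequality and the chain rule [17, Theorem 14.2 and Lemma 15.1] give
$$\Pr\nolimits_p(E^c)+\Pr\nolimits_{\tilde q}(E)\ge\tfrac12\exp\Bigl(-\sum_in_iD_i(\tilde q)\Bigr).$$
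By (5), the right side is at least $\frac12T^{\delta/K}e^{-\lambda_j}$, which is a contradiction. ∎

## C Proof: Failure of PM-DMED

We first recall the algorithm [1, Algorithms 1 and 2]. It runs in loops and selects each listed action once per loop. Let $\hat p_i$ be the empirical signal distributions. The *leader* $\hat\imath$ is a best action under a maximum likelihood strategy. After each round, the following actions are listed for the next loop, unless they are still waiting in the current one:

- the leader;
- every $i$ with $N_i<c\sqrt{\log t}$;
- every $i$ with $r_i^*>N_i/\log t$, provided that $(N_i/\log t)_i$ violates the constraint below.

Here $r^*$ minimizes the estimated regret subject to $\sum_ir_iD(\hat p_i\Vert S_iq)\ge1$. The constraint ranges over all $q$ with $S_{\hat\imath}q=\hat p_{\hat\imath}$ in the closure of the region where $\hat\imath$ is suboptimal. If no minimizer exists, we allow any further actions to be listed.

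**Proof of Theorem 2.** By symmetry, assume that action 1 is optimal. At $p$, the program has a unique solution, with $r_2=0$ and the least feasible $r_3$. This is the first regularity condition. The second holds because the law of $y$ can be moved freely while the law of $s$ is held fixed.

We may generate the signals of the three actions as independent i.i.d. sequences. Let $f_{i,n}$ be the empirical law of the first $n$ signals of action $i\in\{1,2\}$, and let $\mu$ be the law of $s$.

A multinomial law with six positive cell probabilities has atoms of size $O(n^{-5/2})$. Hence $\sum_{n,n'}\Pr(f_{1,n}=f_{2,n'})<\infty$. Together with the law of the iterated logarithm, this gives a large constant $n_0$ such that, with probability at least $1/2$,
$$f_{1,n}\ne f_{2,n'}\ \text{ if }\max(n,n')\ge n_0,\qquad n|f_{i,n}-\mu|^2\le K\log\log n\ \text{ if }n\ge n_0.$$
Independently, with probability $\exp(-O(\sqrt\ell))$, the first $n_1=\lceil c\sqrt\ell\rceil+2n_0+6$ signals of action 3 all equal $0$. We work on the intersection of these events.

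The leader is always action 1 or 2, so $\max(N_1,N_2)\ge n_0$ after $2n_0+1$ loops. From then on $\hat p_1\ne\hat p_2$.

While $N_3\le n_1$, the estimate has $y=0$ surely, so actions 1 and 2 are tied. Let $i$ be the one that is not the leader. The strategy with $y=0$ and $s\sim\hat p_{\hat\imath}$ belongs to the constraint set. The program therefore reduces to
$$\text{minimize }\tfrac34r_3\quad\text{subject to}\quad r_i\,D(\hat p_i\Vert\hat p_{\hat\imath})\ge1.$$
It is feasible, and every solution has $r_3^*=0$. Action 3 is thus listed only by the rule $N_3<c\sqrt{\log t}$, so $N_3\le n_1$ up to round $T$.

Suppose that action 2 is selected at most $T/10$ times. Then $N_1\ge N_2\ge n_0$ throughout $[T/2,T]$. Consider the end of a loop in this interval. If action 2 leads, it is listed. Otherwise,
$$N_2D(\hat p_2\Vert\hat p_1)\le K\log\log T<\log t.$$
The constraint is then violated and $r_2^*>N_2/\log t$, so action 2 is listed again.

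Loops have at most three rounds, so action 2 is selected at least $T/6-O(1)$ times. This is a contradiction. Hence the regret on our event is at least $\Delta_2T/10$. ∎

## D Optimality of PM-SLE

We may imagine that the phases are completed even if they run past round $T$, since this only increases their cost. A phase that passes Step 1 has $1/\epsilon\le\hat m<T\epsilon$, so there are at most $\ell$ such phases.

### D.1 Properties of a phase

Write $c_i^0$ for the prices in Step 1 and $c_i$ for those after Step 3, so that $c_i^0\le c_i\le1$. Let $B=\{i:c_i^0\le\hat\gamma\}$. Then $\nu_i\ge\Lambda^{10}$ for all $i$, and $\nu_i\ge\Lambda^{10}/\epsilon^2$ on $B$.

For $j\in J$ and $q\in Q_j$, we have $(L_j-L_{\hat\imath})^\top(\hat p-q)\ge\epsilon/2$. Lemma 5(i) gives
$$\max_{i\in B}D(S_i\hat p\Vert S_iq)\ge\epsilon^2/K.\tag{9}$$
The allocation $K\lambda/\epsilon^2$ on $B$ is therefore feasible in Step 4, and the chosen plan satisfies
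$$\sum_ic_in_i\le K\Lambda^3\hat m\lambda.\tag{10}$$
In particular, the phase selects action $i$ at most $\ell^2\hat m/c_i^0$ times.

Suppose that, at the start of a phase, two candidates have different rows. Suppose also that, for some $V\ge1$, all candidates have gaps at most $V\epsilon$ and all eliminated actions have $c_i\le V\Delta_i$. Then $\hat\gamma\le\max(\epsilon,V\gamma_{ij})$ for some candidates $i,j$ with $L_i\ne L_j$. Evaluating the definition of $m$ at the scale $\min(1,V\epsilon)$ gives
$$\min(\hat m,T\epsilon)\le V^3m.\tag{11}$$

Finally, put
$$z=\max_i\sqrt{\nu_i}\,|f_i-S_ip|,\qquad z'=\max_i\sqrt{\bar n_i}\,|g_i-S_ip|.$$
By Hoeffding's inequality, each exceeds $x$ with conditional probability at most $N2^Ae^{-x^2/2}$. The choice of $\hat p$ and Lemma 5(i) give
$$|S_i(\hat p-p)|\le\frac{2z}{\sqrt{\nu_i}}\ \ (i\in[N]),\qquad|(L_i-L_j)^\top(\hat p-p)|\le Kz\epsilon\Lambda^{-5}\ \ (i,j\in Z).\tag{12}$$
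Let $\mathcal G$ be the event that $z,z'\le\Lambda$ in every phase. Its complement has probability at most $K\ell^{1-\Lambda/2}$, which decays faster than any power of $\ell$.

### D.2 Regret outside the plans

**Lemma 8.** *The contribution of $\mathcal G^c$ to $R_T(p)$ is at most $Km$.*

*Proof.* The event that $z>\ell$ in some phase contributes at most $1$. Call an elimination *false* if $j$ passes (3) although $p\in Q_j$. Call a phase *sound* if all earlier phases had $z\le\ell$ and no false elimination.

If $z\le\ell$, any elimination that is not false satisfies $(L_j-L_{\hat\imath})^\top p>\epsilon/\Lambda$. Indeed, this follows from (12) when $\hat\Delta_j>2\ell\epsilon$, from $p\in\mathcal P_\eta$ when $L_j\ge L_{\hat\imath}$, and from $p\notin Q_j$ otherwise. Optimal actions therefore survive, and (12) shows that every survivor has gap at most $3\ell\epsilon$.

By induction, at the start of a sound phase,
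$$\Delta_i\le\ell^2\epsilon\ \ (i\in Z),\qquad\ell^{-2}\le c_i/\Delta_i\le\ell^2\ \ (i\notin Z).$$
By (11), $\min(\hat m,T\epsilon)\le\ell^6m$. All sound phases, including a final commitment made in one of them, thus cost at most $K\ell^{12}m$. On $\mathcal G^c$, this contributes $o(m)$.

It remains to consider a false elimination in a sound phase $k$. By (12), this requires $z>\Lambda$. Given the pilot, the exponential of the statistic in (3) at $q=p$ has mean at most one. Markov's inequality therefore bounds the probability by
$$Ke^{-\Lambda^2/2}\,\frac{\ell^6m}{T\epsilon_k}.$$

Afterwards, the actions that were candidates in phase $k$ cost at most $T\ell^2\epsilon_k$ in total. Each action eliminated earlier costs at most $\ell^4\hat m<\ell^4T\epsilon_{k'}$ in each later phase $k'$. The remaining regret is thus at most $K\ell^4T\epsilon_k$. Multiplying by the probability and summing over $k$ gives $o(m)$. ∎

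**Lemma 9.** *On $\mathcal G$, the following hold in every phase.*

*(i) All optimal actions are candidates. Every candidate has $\Delta_j\le\Lambda^2\epsilon$, and $\Delta_j\le2\epsilon_{k-1}$ if $k\ge2$.*

*(ii) Every candidate has $|\hat\Delta_j-\Delta_j|\le K\epsilon\Lambda^{-4}$. Every action satisfies*
$$\Delta_i\le(1+K/\Lambda)c_i,\qquad c_i\le(1+K/\Lambda)\Delta_i+\epsilon\Lambda^{-3}.$$

*(iii) Every $j\in J$ is eliminated.*

*Consequently, at most $N$ phases make a plan, and the total regret on $\mathcal G$ is at most*
$$(1+K/\Lambda)\sum_{\text{plans}}\ \sum_ic_in_i+K\Lambda^{21}m.\tag{13}$$

*Proof.* We use induction on the phase. Part (i) holds initially, and (ii) follows from (i) and (12).

For (iii), apply Lemma 7(ii) with $u=S_i\hat p$, $w=g_i$ and $\xi=1/\Lambda$. By (10) and (12),
$$\sum_i\bar n_i|g_i-S_i\hat p|^2\le K\Lambda^2\sum_i\bar n_i/\nu_i\le K\Lambda^2(1+\lambda\Lambda^{-7}).$$
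By the plan's constraint and (9), the statistic in (3) is at least
$$(1-1/\Lambda)\bigl[(1+3/\Lambda)\lambda+\Lambda^{10}/K\bigr]-K\Lambda^3-K\lambda\Lambda^{-4}\ \ge\ \lambda.$$
This proves (iii). Optimal actions are not in $J$, and survivors have gaps at most $2\epsilon$, so (i) holds in the next phase.

For (13), use (11) with $V=\Lambda^2$ to get $\min(\hat m,T\epsilon)\le\Lambda^6m$. The final commitment therefore costs at most $\Lambda^8m$. The selections in a phase beyond $(1+3/\Lambda)n_i$ cost at most $K\Lambda^{15}\hat m$. While $Z$ is unchanged, $\hat m$ grows by a factor of at least $\Lambda$ per phase. Its sum over all phases that pass Step 1 is thus at most $2N\Lambda^6m$. ∎

### D.3 Cost of the plans

We work on $\mathcal G$. Call a phase with a plan *major* if $\hat m\ge m\Lambda^{-4}$ and $T\epsilon\ge4m$. Since $\lambda\le\ell$ and $\hat m\lambda\le T\epsilon$, (10) shows that every other plan costs $o(m\ell)$.

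In a major phase, each $j\in J$ has $\Delta_j\ge\epsilon/2\ge2m/T$. Together with Lemma 6(i), this gives
$$\lambda\le\lambda_j+o(\ell),\qquad m\ge1/(\Lambda^2\epsilon).\tag{14}$$

**Lemma 10.** *Fix $\xi>0$ and consider a major phase.*

*(i) Suppose that $\sum_ic_in_i^\circ=O(m\ell)$, and that $\sum_in_i^\circ D_i(q)\ge\lambda+\xi\ell$ for all $q\in\bigcup_{j\in J}Q_j$. Then $n^\circ$ is feasible in Step 4 for large $T$.*

*(ii) The allocation $\phi_i=\ell/(\sigma_i^2+\epsilon^2)$ satisfies $\sum_ic_i\phi_i\le Km\ell$, and*
$$\sum_{i:\sigma_i\le\Delta_j}\phi_iD_i(q)\ge\ell/K\qquad(j\in J,\ q\in Q_j).$$

*Proof.* For (i), Lemma 7(ii) and (12) give
$$\sum_in_i^\circ D(S_i\hat p\Vert S_iq)\ge(1-1/\Lambda)(\lambda+\xi\ell)-K\Lambda^3\sum_in_i^\circ/\nu_i.$$
The last sum is at most $\sum_ic_in_i^\circ/(\Lambda^{10}\hat m)=O(\ell\Lambda^{-6})$, so the right side exceeds $\lambda$.

For (ii), the cost bound follows from Lemma 9(ii) and (14). Moreover, $(L_j-L_{\hat\imath})^\top(p-q)\ge\Delta_j/2$. By Lemma 6(i), the pair $(\hat\imath,j)$ is observed by $\{i:\sigma_i\le\Delta_j\}$, and $\phi_i\ge\ell/(5\Delta_j^2)$ on this set. Lemma 5(i) finishes the proof. ∎

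Taking $n^\circ=K\phi$ shows that every plan costs at most $Km\ell$. With Lemmas 8 and 9, this proves **Theorem 3(a)**.

For part (b), we must show that planning each scale separately loses nothing to first order. Fix a small $\delta$. Call $U$ *good* if no $\Delta_i$ and no $\sigma_i$ lies in any of the intervals $(\delta^3\epsilon_k,\delta^{-3}\epsilon_k)$. This fails with probability at most $K\log(1/\delta)/\log\Lambda=o(1)$.

Let $n^*$ be feasible in (1) with cost at most $G_T+1$, so that $n_i^*\le K\ell/\sigma_i^2$. Define the disjoint sets
$$W_k=\{i:\epsilon_k<\sigma_i<\epsilon_{k-1}\},\qquad\text{where }\epsilon_0=\infty.$$

**Lemma 11.** *Along a harsh sequence, if $U$ is good, the plan of a major phase $k$ costs at most*
$$\sum_{i\in W_k}n_i^*\Delta_i+K\delta m\ell+o(m\ell).$$

*Proof.* Let $F=\{i:\sigma_i\le\epsilon\}$. Since $U$ is good, we have $\sigma_i\le\delta^3\epsilon$ on $F$, $\sigma_i\ge\delta^{-3}\epsilon$ on $W_k$, and $\sigma_i\ge\delta^{-3}\epsilon_{k-1}$ elsewhere. Also $\delta^{-3}\epsilon\le\Delta_j<\epsilon_{k-1}$ for $j\in J$. Define
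$$n_i^\circ=\begin{cases}\ell/\epsilon^2&i\in F,\\ n_i^*+\delta\ell/\sigma_i^2&i\in W_k,\\ 0&\text{otherwise.}\end{cases}$$
All entries are at most $K\ell/\epsilon^2$. By Lemma 9(ii) and (14), $\sum_ic_in_i^\circ$ obeys the claimed bound. It remains to verify the information condition of Lemma 10(i).

Take $j\in J$ and $q=p+x\in Q_j$. We may assume that $\sum_in_i^\circ D_i(q)\le2\ell$. Then
$$|S_ix|\le2\epsilon\ \ (i\in F),\qquad|S_ix|\le2\sigma_i/\sqrt\delta\ \ (i\in W_k).$$
By Lemma 6(i), $F$ observes $(1,\hat\imath)$ and $F\cup W_k$ observes $(1,j)$. The first fact gives
$$(L_j-L_1)^\top q\le\epsilon/\Lambda+\Delta_{\hat\imath}+K\epsilon\le K\delta^3\Delta_j.$$

We now turn $q$ into a member of $\mathcal A_j$. Let $s$ be the largest of $\epsilon$ and the $\sigma_i$ with $i\in W_k$. Then $s\le\epsilon_{k-1}$, and $s\to0$ because $m\to\infty$. Lemma 5(ii) provides two vectors:

- $x'$, with the same signals as $x$ on $F\cup W_k$ and $|x'|\le Ks/\sqrt\delta$;
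- $y$, with the same signals as $x$ on $F$ and $|y|\le K\epsilon$.

They satisfy $(L_j-L_1)^\top(x'-y)\le-(1-K\delta^3)\Delta_j$. For a suitable constant $K_1$, the point
$$q'=p+(1+K_1\delta^3)(x'-y)$$
therefore has $(L_j-L_1)^\top q'<0$. It is a strategy for large $T$. It has the same signals as $p$ on $F$, which contains all optimal actions. Thus $q'\in\mathcal A_j$, and so $\sum_in_i^*D_i(q')\ge\lambda_j$.

We compare $q'$ with $q$ by Lemma 7(i).

- On $F$, we have $D_i(q')=0$.
- On $W_k$, we have $|S_i(q'-q)|\le K\delta^{5/2}\sigma_i$, so $D_i(q')\le D_i(q)+K\delta^2\sigma_i^2$.
- Elsewhere, $D_i(q')\le Ks^2/\delta\le K\delta^5\sigma_i^2$.

It follows that $\sum_{i\in W_k}n_i^*D_i(q)\ge\lambda_j-K\delta^2\ell$.

The rest of $n^\circ$ is at least $\delta\phi$ on $\{i:\sigma_i\le\Delta_j\}$, so it adds at least $\delta\ell/K$ by Lemma 10(ii). For small $\delta$ and large $T$, (14) now gives $\sum_in_i^\circ D_i(q)\ge\lambda+\delta\ell/K$, as required. ∎

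### D.4 Completion of the proofs

**Theorem 3(b).** The sets $W_k$ are disjoint and there are at most $N$ plans. For good $U$, the plans therefore cost at most $G_T+K\delta m\ell+o(m\ell)$ in total. For other $U$, which have probability $o(1)$, they cost at most $Km\ell$. Apply Lemma 8 and (13), and let $\delta\to0$.

**Theorem 3(c).** Here $m=O(1)$. On $\mathcal G$, the first phase has an optimal leader and eliminates all suboptimal actions.

Choose a positive allocation $r$ that is feasible for the program defining $C^*(p_0)$ and costs at most $C^*(p_0)+\delta$. Put $r_i=\Lambda$ for the optimal actions. We claim that, for large $T$,
$$\sum_ir_iD(S_i\hat p\Vert S_iq)\ge1-\delta\quad\text{for all }q\in\textstyle\bigcup_jQ_j.$$
Otherwise, a subsequence of violators converges to some $q$. Since $\hat p$ has signal laws tending to those of $p_0$, $\Lambda\to\infty$ and $\epsilon\to0$, this limit lies in a set $\mathcal A_j$ of $p_0$. Joint lower semicontinuity of $D$ then contradicts the feasibility of $r$.

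Hence $r\ell/(1-\delta)$ is feasible in Step 4. The optimal actions have price at most $\Lambda^{-4}$, so the plan costs at most $(C^*(p_0)+\delta+o(1))\ell/(1-\delta)$. Apply Lemma 8 and (13), and let $\delta\to0$.

**Theorem 3(d).** By Lemma 8, (10) and (13), it suffices to bound $m$ and $\hat m\lambda$ on $\mathcal G$. In general $m\le2T^{2/3}$, and $\hat m\le\epsilon^{-2}$ gives
$$\hat m\lambda\le\tfrac32\hat m^{1/3}(T\epsilon)^{2/3}\le\tfrac32T^{2/3}.$$

Under the additional condition, we claim that $\gamma_{ij}\le K\max(\Delta_i,\Delta_j)$ on $\mathcal P_\eta$. This is trivial unless the maximum is below a small constant. In that case, compactness shows that the cells of $i$ and $j$ intersect.

Hoffman's bound [18] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. It gives a point $p'$ in both cells with $|p-p'|\le K\max(\Delta_i,\Delta_j)$. This point has full support. Its optimal actions observe $(i,j)$ and have gaps at most $|p-p'|$ at $p$, which proves the claim.

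It follows that $m\le K\sqrt T$ and $\hat m\le K\Lambda^2/\epsilon$. Hence $\hat m\lambda\le2\sqrt{\hat mT\epsilon}\le K\Lambda\sqrt T$. ∎

**Corollary 4.** Put $\epsilon=T^{-\beta}$. The positive gaps in $O$ are $\Theta(\epsilon)$, as are the differences between gaps of distinct rows in $O$. All other gaps are $\Theta(1)$. The sequence is therefore separated, and $m=\Theta(\epsilon^{1-\kappa})$.

For suboptimal $j\in O$, we have $\lambda_j=(1-\kappa\beta)\ell+O(1)$. By Lemma 6(ii), changing these thresholds by $O(1)$ changes (1) by $O(m)$. The constraints with $j\notin O$ can be met at cost $O(\ell)$. By homogeneity,
$$G_T=(1-\kappa\beta)C^*(p_T)\,\ell+O(m+\ell),$$
and Theorems 1 and 3 give the first claim.

Lemma 6(ii) also gives $C^*\le Km$. Outside the stated exception, some suboptimal $j\in O$ has $\gamma_{1j}=\Theta(\epsilon^{3-\kappa})$. Take $y$ from Lemma 5(iii) for the pair $(j,1)$ and the set $\{k:\Delta_k<\gamma_{1j}\}$. Then $q=p-\Delta_jy$ lies in $\mathcal A_j$. We have $D_k(q)=0$ on that set and $D_k(q)\le K\Delta_j^2$ elsewhere. Hence $C^*\ge\gamma_{1j}/(K\Delta_j^2)=\Omega(m)$. ∎
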